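# Torpid Mixing of the Hard-Core Gas at Large Fugacity on Tori with Odd Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the hard-core model at large fugacity on a torus of dimension $d\ge2$ whose sides have length $L$ or $L+1$. We ask what becomes of torpid mixing when $k\geq 1$ sides are odd, so that there are no even and odd phases. For $k\ge2$ the Gibbs measure splits into $2^{k-1}$ mirror-image phases. Every chain that changes at most a fraction $\rho<1/2$ of the sites per step then needs time exponential in $L^{d-1}$, while for $\rho>1/2$ some such chain mixes in a bounded number of steps. For $k=1$, any $\rho>0$ allows mixing in a bounded number of steps from typical initial states. Nevertheless, Glauber dynamics is torpid for every $k\ge1$, and winding domain walls give it arbitrarily many eigenvalues exponentially close to 1. The fugacity required depends on $d$, on $\rho$ and on the number of eigenvalues.

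# 1 Introduction

Monte Carlo Markov chains (MCMC) for lattice models are usually run with periodic boundary conditions. For the hard-core gas at large fugacity they are known to be slow: a typical independent set lies mostly on the even sublattice or mostly on the odd one, and the chain cannot pass between the two. This explanation requires a bipartite torus. If a side is odd, the two checkerboard patterns are exchanged on going around the torus. Every configuration then contains a domain wall, and sliding the wall turns one pattern into the other at no cost. In this paper we ask whether any obstruction to rapid mixing survives.

Let $d\ge2$ and $T=\prod_{i=1}^d\mathbb Z/L_i\mathbb Z$, where $L_i\in\{L,L+1\}$. Let $V$ be the vertex set, $n=|V|$, and $k$ the number of odd sides. The hard-core measure on the collection $\Omega$ of independent sets is
$$\mu(I)=\lambda^{|I|}/Z(\Omega),\qquad\text{where } Z(S)=\sum_{I\in S}\lambda^{|I|}.$$
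Write $D(I,J)=|I\triangle J|$. An ergodic chain with stationary distribution $\mu$ is *$\rho$-quasi-local* if all its transitions satisfy $D(I,J)\le\rho n$.

Borgs, Chayes, Frieze, Kim, Tetali, Vigoda and Vu [4] proved that, for any $\rho<1$ and large $\lambda$, such chains have mixing time at least $e^{KL^{d-1}/(\log L)^2}$. Their statement does not mention the parity of $L$, but their proof is for even $L$. Later work lowered the fugacity needed for torpid Glauber dynamics, to $5.3506$ in the plane [3], [2] and to $o(1)$ in high dimension [7] (see also [9]). All of it concerns even tori. For odd tori, Arras and Joos [1] bound the number of independent sets when the side is fixed and $d$ grows. We know of no earlier result on mixing there at large fugacity.

Our first result shows that the admissible range of $\rho$ depends on $k$. Put
$$\rho_0=1,\qquad\rho_1=0,\qquad\rho_k=1/2\quad(k\ge2).$$

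**Theorem 1** *Let $0<\rho<1$. There are constants $\lambda_0,K_1,K_2,K_3>0$, depending on $d$ and $\rho$, such that the following hold for $\lambda\ge\lambda_0$ and sufficiently large $L$.*

**(a)** *Suppose $\rho<\rho_k$. Let $r=2$ if $k=0$, and $r=2^{k-1}$ if $k\ge2$. There are $r$ subsets of $\Omega$ of equal measure, at mutual distance greater than $\rho n$, whose union has measure at least $1-\lambda^{-K_1L^{d-1}}$. Every $\rho$-quasi-local chain has mixing time*
$$\tau\ge\lambda^{K_1L^{d-1}}.$$

**(b)** *Suppose $\rho>\rho_k$. There is a reversible $\rho$-quasi-local chain that is within variation distance $1/(2e)$ of $\mu$ after $K_2$ steps, from every initial state outside a set of measure at most $e^{-K_3L^{d-1}}$. If moreover $\rho>1/2$, this holds from every initial state.*

In particular, evenness is necessary for the full range $\rho<1$ in [4]. The case $k=0$, which is their bound without the logarithm, is included for comparison. The chain in (b) shows that the thresholds are sharp; it is not an efficient algorithm.

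To describe the phases, call $w\in\mathbb Z^d$ *admissible* if $w_i\equiv L_i\pmod 2$ for all $i$. For admissible $w$ and real $\theta$, the *stripe*
$$U_{w,\theta}=\Big\{x\in V:\ \sum_ix_i+\Big\lfloor\theta+\sum_i\frac{w_ix_i}{L_i}\Big\rfloor\text{ is even}\Big\}$$
is a checkerboard with flat walls. Its complement is $U_{w,\theta+1}$. Set $\operatorname{dist}_w(I)=\min_\theta D(I,U_{w,\theta})/n$.

**Theorem 2** *Let $k=1$ or $k=d$, and let $\delta>0$. There are $\lambda_0,K_4>0$, depending on $d$ and $\delta$, such that for $\lambda\ge\lambda_0$ and sufficiently large $L$, with probability at least $1-e^{-K_4L^{d-1}}$ we have $\operatorname{dist}_w(I)<\delta$ for some admissible $w\in\{0,\pm1\}^d$.*

Thus on the cubic odd torus the wall chooses one of the $2^{d-1}$ diagonal orientations. For $k=1$ there is only one orientation, and one might expect Glauber dynamics to be rapid. Our last result shows that it is not, because walls which wind several times are traps.

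**Theorem 3** **(a)** *Let $w$ be admissible, with $\gcd(w_1,\dots,w_d)=1$ and with a unique coordinate of largest absolute value. There is $\delta_0=\delta_0(w)\in(0,1/5)$ with the following property. For $0<\delta<\delta_0$ there are $\lambda_0,K_5>0$, depending on $w$ and $\delta$, such that for $\lambda\ge\lambda_0$ and sufficiently large $L$ the set $\{\operatorname{dist}_w<\delta\}$ is non-empty and*
$$\mu(\delta\le\operatorname{dist}_w\le\delta_0)\le e^{-K_5L^{d-1}}\mu(\operatorname{dist}_w<\delta).$$

**(b)** *Let $k\ge1$ and $N\ge2$. There are $\lambda_0,\rho,K_6>0$, depending on $d$ and $N$, such that for $\lambda\ge\lambda_0$ and sufficiently large $L$, every reversible $\rho$-quasi-local chain has mixing time at least $e^{K_6L^{d-1}}$ and has at least $N$ eigenvalues in $[1-e^{-K_6L^{d-1}},1]$. This applies in particular to Glauber dynamics.*

On an even torus no admissible vector has coprime coordinates, so these traps are created by the odd sides. We do not prove that one value of $\lambda$ works for all $w$. Nor do we determine the worst-case threshold for $k=1$, which the theorems place in $(0,1/2]$.

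The proofs need no cluster expansion. We combine Dobrushin's shift, as used in [4], with a comparison to the bipartite double cover in the spirit of Zhao [13]. This gives an exact formula for the weight of a wall. Theorem 3 and the case $k=1$ of Theorems 1 and 2 also use Sheffield's theorem [12] that the entropy of height functions is strictly concave. The separate treatment of small contours and large interfaces follows [4] and [5]. A planar bottleneck between two routings of forced walls appears, for the Ising model, in Gillman and Randall [8].

Throughout, $\nu=d-1$. The letters $C$ and $c$ denote positive constants depending only on $d$ and $w$, and $L$ is taken large after all other parameters are fixed.

# 2 Mixing Time

The mixing time $\tau$ is the first time at which the variation distance from $\mu$ is at most $1/(2e)$ for every initial state. Our lower bounds come from the following standard estimate.

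**Lemma 1** *Suppose that every transition out of $S$ lands in $R$, where $\mu(R)\le\epsilon\mu(S)$. If $0<\mu(S)\le1/2$, then $\tau\ge1/(4\epsilon)$. If the chain is reversible and there are $N$ disjoint non-empty such sets $S$, of any measure, with no transitions between them, then $N$ eigenvalues are at least $1-\epsilon$.*

**Proof:** Started from $\mu(\cdot\mid S)$, the chain has law at most $\mu/\mu(S)$ at all times. It therefore leaves $S$ by time $\tau$ with probability at most $\epsilon\tau$, and this must be at least $1/2-1/(2e)>1/4$. For the second claim, the transition matrix $P$ satisfies $\langle f,Pf\rangle_\mu\ge(1-\epsilon)\langle f,f\rangle_\mu$ on the span of the $N$ indicators. $\square$

# 3 MCMC Algorithms

Two reversible chains appear in our results.

**Glauber Dynamics:** Pick a uniformly random vertex and resample its state from $\mu$, conditioned on the rest of the configuration.

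**Truncated Resampling $\mathcal M_\rho$:** From $I$, draw $J$ according to $\mu$. Move to $J$ if $D(I,J)\le\rho n$, and otherwise stay at $I$.

The chain $\mathcal M_\rho$ is ergodic once $\rho n\ge1$. It is the chain of Theorem 1(b).

# 4 Contours

Let $A\in\Omega$. An edge is *vacant* if neither endpoint is in $A$. Let $\Gamma(A)$ be the set of vacant edges and $\operatorname{def}(A)=n-2|A|$ the *deficiency*, so that $|\Gamma(A)|=d\operatorname{def}(A)$. The restriction of $A$ to a coordinate line or plane has a deficiency defined in the same way. If $A',A''$ are the restrictions to two adjacent parallel lines or planes, they are disjoint, and so
$$D(A',\overline{A''})=\tfrac12(\operatorname{def}(A')+\operatorname{def}(A'')).\tag{1}$$

For $A\subset V$ and $x\in\mathbb Z^d$ put $\sigma_A(x)=(-1)^{\sum x_i}(2\cdot1_A(x)-1)$. Translation by $L_ie_i$ multiplies $\sigma_A$ by $(-1)^{L_i}$. If $A$ is independent, $\sigma_A$ changes sign exactly across vacant edges.

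We will use the following Poincaré inequality. Let $g$ be a complex function on a finite abelian group with generators $e_j$ and Cayley diameter $\Delta$. Write $\nabla g(x)=(g(x+e_j)-g(x))_j$, and use $|\cdot|$ for the $\ell_1$ norm. Then
$$\min_\alpha\sum_x|g(x)-\alpha|\le\Delta\sum_x|\nabla g(x)|.\tag{2}$$
Indeed, the right side bounds $\sum_x|g(x+a)-g(x)|$ for every $a$, and we may average over $a$.

Two edges are *linked* if they lie on a common unit square. The *contours* of $I$ are the components of $\Gamma(I)$ under this relation, and $V(\gamma)$ denotes the set of endpoints of an edge set $\gamma$. A contour is *small* if $V(\gamma)$ fits in a cube of side $\sqrt L$. Otherwise it is *large*, and it has at least $\sqrt L$ edges. An independent set is *clean* if all its contours are large.

Every unit square has an even number of vacant edges, all in one contour. Hence a small contour $\gamma$, viewed in $\mathbb Z^d$, is the edge boundary of a unique finite set $\operatorname{Int}\gamma$, which lies in the same cube. A small contour $\gamma$ is *outer* if $V(\gamma)$ meets the interior of no other small contour. Let $I^\flat$ be the symmetric difference of $I$ with the interiors of all its small contours.

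**Lemma 2** **(a)** *$I^\flat$ is a clean independent set, whose contours are the large contours of $I$.*

**(b)** *If $F$ is a set of outer contours of $I$, there is an independent set $A_F$, determined by $I^\flat$ and $F$, with $\Gamma(A_F)=\Gamma(I^\flat)\cup\bigcup_{\gamma\in F}\gamma$.*

**(c)** *$D(I,I^\flat)\le\sum_{\gamma\text{ outer}}|\gamma|\min\{|\gamma|,\sqrt L\}$.*

**(d)** *At most $2C^r$ clean sets have exactly $r$ vacant edges.*

**Proof in Appendix A**

Consider the pairs $(X,Y)$ of subsets of $V$ such that no edge joins a vertex of $X$ to a vertex of $Y$. These are the independent sets of the bipartite double cover of $T$. Give each pair the weight $\lambda^{|X|+|Y|}$, and let $\tilde Z$ and $\tilde\mu$ be the resulting partition function and measure. Put
$$W_t=\tilde Z^{1/2}(1+\lambda)^{-t/2},\qquad\Omega_A=\{I\in\Omega:\Gamma(A)\subset\Gamma(I)\}.$$

**Lemma 3** **(a)** *$Z(\Omega_A)\le W_{\operatorname{def}(A)}$ for every $A\in\Omega$.*

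**(b)** *Let $\epsilon>0$. For $\lambda\ge\lambda_0(d,\epsilon)$ and large $L$, every clean $A$ satisfies $Z(\Omega_A)\ge e^{-\epsilon\operatorname{def}(A)}W_{\operatorname{def}(A)}$.*

**Proof:** Let $A^*$ be the set of vertices all of whose neighbors are in $A$. Then $V$ is the disjoint union of $A$, $A^*$ and $V(\Gamma(A))$, and $\Omega_A$ consists of the independent subsets of $A\cup A^*$. The sets $A$ and $A+e_1$ are disjoint, and hence so are $A^*$ and $A^*+e_1$.

A pair $(X,Y)$ with $Y\subset A^*\cup(A^*+e_1)$ therefore consists of three unrelated pieces: the element $(X\cap A)\cup(Y\cap A^*)$ of $\Omega_A$, the corresponding element of $\Omega_{A+e_1}$, and an arbitrary subset of $V\setminus(A\cup(A+e_1))$. Thus
$$Z(\Omega_A)^2(1+\lambda)^{\operatorname{def}(A)}=\tilde Z\cdot\tilde\mu\big(Y\subset A^*\cup(A^*+e_1)\big),\tag{3}$$
which gives (a).

For (b), let $\Gamma=\Gamma(A)$ and $S=V(\Gamma)\cup(V(\Gamma)+e_1)$. If $v\notin S$, then one of $v$ and $v-e_1$ is outside $A$, and so lies in $A^*$. The probability in (3) is therefore at least $\tilde\mu(Y\cap S=\emptyset)$.

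Let $p=\tilde\mu(v\in X)=\tilde\mu(v\in Y)\le1/2$. The entropy of $\tilde\mu$ is at most $2n\log2$, so
$$n\log\lambda\le\log\tilde Z\le2n\log2+2np\log\lambda .$$
Hence $q=1-2p\le2\log2/\log\lambda$. If $v$ and $v'$ have a common neighbor $x$, then
$$\tilde\mu(v\in Y\mid v'\notin Y)\le2\tilde\mu(x\notin X,\ v'\notin Y)=2q.$$

Since $A$ is clean, $S$ has at most $|\Gamma|/\sqrt L$ components. We can list $S$ so that all but two vertices in each component share a neighbor with an earlier vertex. The marginal weight of $Y$ is $\lambda^{|Y|}(1+\lambda)^{n-|N(Y)|}$, where $N(Y)$ is the neighborhood of $Y$. This weight is log-supermodular, also after conditioning on $v'\notin Y$, so decreasing events are positively correlated [6]. Revealing $S$ in order gives
$$\tilde\mu(Y\cap S=\emptyset)\ge4^{-|\Gamma|/\sqrt L}(1-2q)^{4|\Gamma|},$$
and (b) follows. $\square$

For $\eta>0$ define the *exceptional set*
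$$E_t=\{I\in\Omega:\ \operatorname{def}(I^\flat)\ge t+\eta L^\nu\ \text{ or }\ D(I,I^\flat)\ge\eta n\}.$$
Let $t_0$ be the minimum deficiency. If $k=0$, then $t_0=0$. If $L_1$ is odd, then $t_0=n/L_1$. Indeed, each line in direction 1 has deficiency at least 1. Equality is attained by pulling back a maximum independent set of the $L_1$-cycle under the homomorphism $x\mapsto\sum_{L_j\text{ odd}}x_j+\sum_{L_j\text{ even}}(x_j\bmod2)$.

**Lemma 4** *Let $K,\eta>0$. For $\lambda\ge\lambda_0(d,K,\eta)$, large $L$ and $0\le t\le KL^\nu$,*
$$Z(E_t)\le W_t\,\lambda^{-\eta L^\nu/3}\qquad\text{and}\qquad\mu(E_{t_0})\le\lambda^{-\eta L^\nu/4}.$$

**Proof:** We may assume $K\ge2$. Put $z=(1+\lambda)^{-1/(2d)}$. Since $I\in\Omega_{I^\flat}$, Lemmas 2(d) and 3(a) bound the weight of the first alternative in $E_t$ by
$$W_0\sum_{r\ge d(t+\eta L^\nu)}2(Cz)^r\le4W_t\,C^{d(K+\eta)L^\nu}\lambda^{-\eta L^\nu/2}.$$
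For the second alternative, Lemma 2(c) and the inequality $e^x\le1+xe^x$ give
$$e^{D(I,I^\flat)/\sqrt L}\le\sum_F\prod_{\gamma\in F}\frac{|\gamma|^2e^{|\gamma|}}{\sqrt L},$$
where $F$ runs over all sets of outer contours of $I$. Fix a clean $A$ and apply Lemma 3(a) to each $A_F$. At most $C^r$ contours of size $r$ contain a given edge, so for large $\lambda$,
$$\sum_{I:\,I^\flat=A}\lambda^{|I|}e^{D(I,A)/\sqrt L}\le W_0z^{|\Gamma(A)|}\exp\Big(\frac{dn}{\sqrt L}\sum_{r\ge1}r^2(Cez)^r\Big)\le W_0z^{|\Gamma(A)|}e^{\eta n/(2\sqrt L)}.$$
Summing over $A$, the second alternative has weight at most $4W_0e^{-\eta n/(2\sqrt L)}$. This is negligible, since $n/\sqrt L\ge L^{\nu+1/2}$, and the first bound follows.

A maximum independent set is clean by Lemma 2(a). Lemma 3(b) then gives $Z(\Omega)\ge e^{-t_0}W_{t_0}$, which yields the second bound. $\square$

# 5 Mirror-Image Phases

In this section the odd sides are $L_1=\dots=L_k=M$. We write $\chi(x)=(-1)^{\lfloor x/M\rfloor}$, and $\|\cdot\|$ for the distance to 0 in $\mathbb R/2M\mathbb Z$. A line in direction 1 is *simple* if its deficiency is 1. On a simple line, $\sigma_A=\chi(\cdot-p)$ for a unique $p\in\mathbb Z/2M\mathbb Z$. The functions $\chi(\cdot-p)$ and $\chi(\cdot-p')$ differ at exactly $\|p-p'\|$ of any $M$ consecutive sites.

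**Lemma 5** *Consider the torus $(\mathbb Z/M\mathbb Z)^2$ with $M$ odd.*

**(a)** *An independent set $A$ of deficiency $M+X$ is within distance $CM(X+1)$ of a stripe with vector $(1,1)$ or $(1,-1)$.*

**(b)** *A stripe with vector $(1,1)$ and one with vector $(1,-1)$ are at distance $(M^2\pm1)/2$.*

**Proof:** **(a)** All but at most $X/2$ rows are simple. For simple $y\in\mathbb Z/2M\mathbb Z$ write $\sigma_A(x,y)=\chi(x-p(y))$. Summing (1) over consecutive rows gives $\|p(y)-p(y')\|\le\|y-y'\|+X$. Now $p(y+M)=p(y)+M$ and $\|a+M\|=M-\|a\|$. Applying the same inequality to $y+M$ and $y'$, we obtain
$$\big|\,\|p(y)-p(y')\|-\|y-y'\|\,\big|\le X.\tag{4}$$

Translate so that row 0 is simple and $p(0)=0$. By (4), $p(y)=\pm y+O(X)$ for each simple $y$. Choose a simple row $y_1=M/2+O(X+1)$ and a sign $\varepsilon$ with $p(y_1)=\varepsilon y_1+O(X)$.

Suppose that $p(y)=-\varepsilon y+O(X)$. Then (4) gives $\|y+M/2\|=\|y-M/2\|+O(X+1)$. These two distances add up to $M$, so $y$ is within $O(X+1)$ of $0$ or $M$, and $\|2y\|=O(X+1)$. Hence $p(y)=\varepsilon y+O(X+1)$ for every simple $y$. Thus $\sigma_A$ differs from $\chi(x-\varepsilon y)$ at $O(M(X+1))$ sites.

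**(b)** For integers $a,a'$, substituting $i=x+y$ and $j=x-y$ gives
$$\sum_{x,y\bmod M}\chi(x+y+a)\chi(x-y+a')=\frac12\sum_{\substack{i,j\bmod2M\\ i\equiv j\ (2)}}\chi(i+a)\chi(j+a').$$
The sums of $\chi$ over the even and odd residues are $1$ and $-1$, so the right side is $\pm1$. $\square$

Say that a subset of $V$ has *type* $(j,\varepsilon)$ if each of its sections parallel to the $(1,j)$-plane is a stripe with vector $(1,\varepsilon)$. The next lemma shows that almost all sections make the same choice.

**Lemma 6** *Let $2\le j\le k$ and $\eta>0$. For large $L$, every $A\in\Omega$ with $\operatorname{def}(A)\le t_0+\eta L^\nu$ is within distance $C\eta n$ of a set of type $(j,\varepsilon_j)$, for some sign $\varepsilon_j$.*

**Proof:** For $d=2$ this is Lemma 5(a). Otherwise, index the sections $A_y$ by the points $y$ of a $(d-2)$-dimensional torus. Write $\operatorname{def}(A_y)=M+X_y$, so that $X_y\geq0$ and $\sum_yX_y\le\eta L^\nu$. Let $F(y)$ be the distance from $A_y$ to the nearest stripe with vector $(1,1)$.

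By Lemma 5, $F(y)$ is within $CM(X_y+1)$ of $0$ or $M^2/2$, according to the vector given by part (a). Since the complement of a stripe is a stripe, (1) gives $|F(y)-F(y')|\le M+(X_y+X_{y'})/2$ for adjacent $y,y'$.

Let $G$ be $F$ truncated to the interval $[M^2/8,3M^2/8]$. For a small constant $c$, the two facts above show that $G(y)$ is an endpoint of this interval if $X_y\le cM$, and that $G(y)=G(y')$ if $X_y+X_{y'}\le cM$. Hence $|G(y)-G(y')|\le C(X_y+X_{y'})$ for all adjacent pairs.

By (2), $\sum_y|G(y)-\alpha|\le C\eta L^d$ for some $\alpha$. One of the two endpoints is therefore taken at most $C\eta L^{d-2}$ times. Also, at most $C\eta L^{d-2}$ sections have $X_y>cM$. All remaining sections have the same vector, and summing Lemma 5(a) over them proves the claim. $\square$

**Proof of Theorem 1(a):** Let $k\ge2$. For $\varepsilon\in\{\pm1\}^{\{2,\dots,k\}}$, let $S_\varepsilon$ consist of the $I\in\Omega$ which, for each $j$, are within $(C+1)\eta n$ of a set of type $(j,\varepsilon_j)$. These sets cover $\Omega\setminus E_{t_0}$ by Lemma 6. They have equal measure, because the reflection $x_j\mapsto-x_j$ reverses $\varepsilon_j$ alone. By Lemma 5(b), their mutual distances exceed $\rho n$ if $\eta$ is small.

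Let $k=0$ and $I\notin E_{t_0}$. The edge boundary of $I^\flat\triangle V_{\rm even}$ is $\Gamma(I^\flat)$, which has at most $d\eta L^\nu$ edges. By (2), $I$ is within $C\eta n$ of $V_{\rm even}$ or of $V_{\rm odd}$. These two neighborhoods are exchanged by a translation, and are more than $\rho n$ apart if $\eta$ is small.

In both cases, Lemma 4 and Lemma 1 with $R=E_{t_0}$ give the result with $K_1=\eta/5$. $\square$

**Proof of Theorem 1(b) for $\rho>1/2$:** Here $k\ge1$. Put $\epsilon=\rho-1/2$ and $\eta=\epsilon/4$. Fix $I,I'\in\Omega$ and $J\notin E_{t_0}$, and let
$$F_I(a)=D(I,J^\flat+ae_1)/n-1/2.$$
The set $J^\flat+e_1$ differs from the complement of $J^\flat$ in $\operatorname{def}(J^\flat)\le3L^\nu$ sites. Hence $|F_I(a)+F_I(a+1)|\le3/L$.

The function $(-1)^aF_I(a)$ thus has increments at most $3/L$, and it changes sign under $a\mapsto a+M$. So $|F_I|\le\epsilon/2$ on at least $\epsilon L/4$ consecutive integers. Of any two consecutive integers, one has $F_{I'}(a)\le3/L$. It follows that a fraction at least $\epsilon/10$ of the translates $J+ae_1$ are within $\rho n$ of both $I$ and $I'$.

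Since $\mu$ is translation invariant and $\mu(E_{t_0})\le1/2$, the chain $\mathcal M_\rho$ satisfies $P^2(I,I')\ge\epsilon\mu(I')/20$ for all $I,I'$. Its mixing time is therefore $O(1/\epsilon)$. $\square$

**Proof of Theorem 2 for $k=d$:** Let $I\notin E_{t_0}$ and $A=I^\flat$. Take $w=(1,\varepsilon_2,\dots,\varepsilon_d)$ from Lemma 6. For a set of type $(j,\varepsilon_j)$, the function $\sigma$ is invariant under translation by $e_j-\varepsilon_je_1$. Hence translation by any multiple of this vector changes $\sigma_A$ on a fraction at most $C\eta$ of the sites. Composing $d-1$ such translations, the same holds for every integer vector orthogonal to $w$.

Choose a uniformly random line in direction 1, and extend $\sigma_A$ from that line to a function of $w\cdot x$. On average, the extension differs from $\sigma_A$ on a fraction at most $C\eta$ of the sites. At least half of the lines are simple, and for these the extension is a stripe with vector $w$. So $\operatorname{dist}_w(I)\le C\eta$, and Lemma 4 completes the proof. $\square$

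# 6 Winding Traps

Fix $w$ as in Theorem 3(a). By symmetry we may assume $b=w_1>|w_j|$ for all $j\ge2$; the side $L_1$ need no longer be odd. Write points as $(x,y)\in\mathbb Z\times\mathbb Z^\nu$, where $y=(y_2,\dots,y_d)$ labels a line in direction 1. The stripe $U=U_{w,\theta}$ has $\sigma_U(x,y)=(-1)^i$ for $\ell_i(y)\le x<\ell_{i+1}(y)$, where
$$\ell_i(y)=\frac{L_1}b\Big(i-\theta-\sum_{j\ge2}\frac{w_jy_j}{L_j}\Big).$$
The gradient of $\ell_i$ is $u+O(1/L)$, where $u=-(w_2,\dots,w_d)/b\in(-1,1)^\nu$. We put $t=bn/L_1$.

A *height function* is an integer-valued function whose values at adjacent vertices differ by exactly 1. The next lemma collects the results on height functions that we use. The limit is the profile theorem of Krieger, Menz and Tassy [10]. Strict concavity is due to Sheffield [12, Section 8.6]; see also [11, Section 4].

**Lemma 7** *There is an even concave function $s:[-1,1]^\nu\to[0,\log2]$, strictly concave in the interior, with the following property. Let $\phi:[0,1]^\nu\to\mathbb R$ be 1-Lipschitz for the $\ell_1$ norm. Let $N_m(\phi,\epsilon)$ count the height functions $h$ on $\{0,\dots,m\}^\nu$ with $|h(y)-m\phi(y/m)|\le\epsilon m$ for all $y$. Then*
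$$\lim_{\epsilon\to0}\limsup_{m\to\infty}\Big|m^{-\nu}\log N_m(\phi,\epsilon)-\int s(\nabla\phi)\Big|=0.$$

We first show that a set near $U$ cannot lower its deficiency by opening holes in the wall. For $A\in\Omega$, let $\kappa(y)$ be the deficiency of the line $y$, which is its number of vacant edges. Let $f(y)$ be the number of sites of this line at which $A$ and $U$ differ. With $a=1/(10b)$, call the line *good* if $\kappa(y)=b$ and $f(y)<aL$, and *bad* otherwise.

**Lemma 8** *There is $\delta_0\in(0,1/5)$ such that, for large $L$, every $A\in\Omega$ with $D(A,U)\le2\delta_0n$ has $\operatorname{def}(A)\ge t$ and*
$$\sum_{y\text{ bad}}(1+\kappa(y))\le C(\operatorname{def}(A)-t).$$

**Proof in Appendix B**

The wall can still bend without raising the deficiency. The next two lemmas show that bending costs entropy.

**Lemma 9** *For every $\delta>0$ there are $c_*,\eta_0>0$ such that, for large $L$, at most $e^{(s(u)-c_*)t}$ clean sets $A$ satisfy*
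$$\operatorname{def}(A)\le t+\eta_0L^\nu\qquad\text{and}\qquad\delta/2\le\operatorname{dist}_w(A)\le2\delta_0.$$
*If $w=e_1$, the condition $\operatorname{dist}_w(A)\le2\delta_0$ may be dropped.*

**Proof in Appendix C**

**Lemma 10** *For every $\epsilon>0$ and large $L$, there are at least $e^{(s(u)-\epsilon)t}$ clean sets $B$ with $\operatorname{def}(B)=t$ and $\operatorname{dist}_w(B)\le\epsilon$.*

**Proof in Appendix D**

**Proof of Theorem 3(a):** Let $S=\{\operatorname{dist}_w<\delta\}$ and $R=\{\delta\le\operatorname{dist}_w\le\delta_0\}$. Take $c_*,\eta_0$ from Lemma 9, and put $\epsilon=\min\{c_*/10,\delta/2\}$. We choose $\eta\le\min\{\eta_0,\delta/2\}$ small, and then $\lambda$ so large that Lemma 3(b) applies and Lemma 4 gives $Z(E_t)\le e^{-c_*t}W_t$.

If $I\in R\setminus E_t$, then $I^\flat$ is counted in Lemma 9, and its deficiency is at least $t$ by Lemma 8. Hence Lemma 3(a) gives
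$$Z(R)\le2W_t\,e^{(s(u)-c_*)t}.\tag{5}$$

Now let $B$ be as in Lemma 10. By Lemma 3(b), $Z(\Omega_B\setminus E_t)\ge\frac12e^{-\epsilon t}W_t$. Consider $I\in\Omega_B\setminus E_t$. Since $B$ is clean, $\Gamma(B)\subset\Gamma(I^\flat)$. The difference has at most $d\eta L^\nu$ edges, and it is the edge boundary of $B\triangle I^\flat$. By (2), $I^\flat$ is within $C\eta n$ of $B$ or of its complement. Thus $\operatorname{dist}_w(I)\le\epsilon+C\eta<\delta$.

Moreover, $B$ is recovered from $I$ by choosing at most $d\eta L^\nu$ of the at most $CL^\nu$ edges of $\Gamma(I^\flat)$. For small $\eta$ there are at most $e^{\epsilon t}$ choices. Therefore
$$Z(S)\ge\tfrac12W_t\,e^{(s(u)-3\epsilon)t}.\tag{6}$$
Dividing (5) by (6) proves the claim. $\square$

**Proof of Theorem 3(b):** Suppose that $L_2$ is odd. Take $w_2=1$, take $w_j\in\{0,1\}$ of the required parity for $j\ge3$, and let $w_1$ run through the $N$ smallest integers greater than 1 with the parity of $L_1$. These $N$ vectors satisfy the hypotheses of (a), and no two are parallel.

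For non-parallel $w,w'$, the map $x\mapsto(w\cdot x,w'\cdot x)$ sends the uniform measure on $(\mathbb R/2\mathbb Z)^d$ to that on $(\mathbb R/2\mathbb Z)^2$. So their stripes are at distance $(1/2+o(1))n$, and the sets $\{\operatorname{dist}_w\le\delta_0(w)\}$ are disjoint. Put $\rho=\min_w\delta_0(w)/2$, and apply part (a) and Lemma 1 to the sets $\{\operatorname{dist}_w<\delta_0(w)/2\}$. At least one of them has measure at most $1/2$. $\square$

**Proof of Theorem 2 for $k=1$:** Let $L_1$ be the odd side and $w=e_1$, so that $t=t_0$. By the last sentence of Lemma 9, (5) holds with $R=\{\operatorname{dist}_w\ge\delta\}$. Now use (6). $\square$

**Proof of Theorem 1(b) for $\rho\le1/2$:** Here $k=1$, and we again take $w=e_1$. Let $G=\{\operatorname{dist}_w<\rho/8\}$, whose complement has exponentially small measure by Theorem 2. For $\theta\in\mathbb R/2\mathbb Z$ let $G_\theta=\{I\in\Omega:D(I,U_{w,\theta})\le\rho n/4\}$.

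We have $D(U_{w,\theta},U_{w,\theta'})\le(|\theta-\theta'|+1/L)n$, and translation by $2e_1$ changes $\theta$ by $2/L_1$. Translation invariance therefore gives $\mu(G_\theta)\ge\rho/20$ for all $\theta$. If $|\theta-\theta'|\le\rho/4$, then $\mathcal M_\rho$ accepts every move from $G_\theta$ to $G_{\theta'}$. With $r=\lceil4/\rho\rceil$ it follows that
$$P^r(I,I')\ge(\rho/20)^r\mu(I')\qquad\text{for all }I,I'\in G.$$
A step from $G$ leaves $G$ with probability at most $\mu(\overline G)$. Couple a chain started in $G$ with a stationary one. After $jr$ steps the variation distance is at most $(1-\frac12(\rho/20)^r)^j+2jr\mu(\overline G)$, which is below $1/(2e)$ for a suitable $j=j(\rho)$. $\square$

# Appendices

## A Proof of Lemma 2

**Proof:** Let $\gamma\ne\gamma'$ be contours of $I$, with $\gamma$ small. A unit square containing an edge of $\gamma'$ contains no edge of $\gamma$. So $V(\gamma')$ is connected by edges outside $\gamma$, and it is either contained in $\operatorname{Int}\gamma$ or disjoint from it. If $\gamma'$ is large, it is disjoint from it.

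**(a), (b)** Let $A_F$ be the symmetric difference of $I$ with the interiors of the small contours not in $F$. The endpoints of an edge have the same state in $A_F$ exactly when the edge belongs to a large contour or to a member of $F$. These endpoints have not been changed, so they are unoccupied. Hence $A_F$ is independent and has the stated vacant edges. It is the symmetric difference of $A_\emptyset=I^\flat$ with the interiors of the members of $F$.

**(c)** Let $H(\gamma)$ be the smallest superset of $\operatorname{Int}\gamma$, within its cube, that meets every line in direction 1 in an interval. At most $|\gamma|$ lines meet it, each in at most $\min\{|\gamma|,\sqrt L\}$ sites. Every point of $H(\gamma')$ lies strictly between two points of $V(\gamma')$ on its line. So $V(\gamma')\subset\operatorname{Int}\gamma$ implies $H(\gamma')\subsetneq H(\gamma)$. Consequently the sets $H(\gamma)$ with $\gamma$ outer cover all interiors, and hence cover $I\triangle I^\flat$.

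**(d)** There are at most $r/\sqrt L$ contours. Their sizes can be chosen in at most $2^r$ ways, an edge of each in at most $(dn)^{r/\sqrt L}\le C^r$ ways, and the contours themselves in at most $C^r$ ways. The vacant edges determine the set up to complementation. $\square$

## B Proof of Lemma 8

**Proof:** Suppose that $f(y)<aL$. On each side of $\ell_i(y)$, within distance $aL+2$, there is a site where $\sigma_A=\sigma_U$. A vacant edge lies between these two sites. Consecutive values $\ell_i(y)$ are at least $10aL$ apart, so $\kappa(y)\ge b$.

Let $e(y)=(\kappa(y)-b)_+$ and $X=\sum_ye(y)$, and let $N$ be the number of lines with $f\ge aL$. It suffices to prove $N\le X/(2b)$. Indeed, then $\operatorname{def}(A)-t\ge X-bN\ge X/2$, while the sum over bad lines is at most $(b+1)(X+N)+X$.

Suppose instead that $N>X/(2b)$. We use a level-set iteration of De Giorgi type. For adjacent lines $|\ell_i(y)-\ell_i(y')|<1$, so $\sigma_U$ differs between them in at most $b$ sites. With (1), this gives
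$$|f(y)-f(y')|\le2b+e(y)+e(y').\tag{7}$$

A non-empty set $Y$ of at most $(L/2)^\nu$ points in the torus of labels $y$ has at least $\frac12|Y|^{1-1/\nu}$ boundary edges. To see this, note that by the Loomis–Whitney inequality it meets at least $|Y|^{1-1/\nu}$ coordinate cycles in some direction, and it contains at most $|Y|/L$ of them.

Put $r_j=aL(1-2^{-j-1})$ and $|\{f>r_j\}|=v_jL^\nu$. Then $v_0\le C\delta_0$, and $v_jL^\nu\ge N\ge1$ for all $j$. Integrate the isoperimetric bound over the sets $\{f>r\}$ with $r_j\le r\le r_{j+1}$. Only edges meeting $\{f>r_j\}$ contribute, so (7) gives
$$\tfrac12(r_{j+1}-r_j)\,v_{j+1}^{1-1/\nu}L^{\nu-1}\le C(v_jL^\nu+X)\le Cv_jL^\nu.$$
That is, $v_{j+1}^{1-1/\nu}\le C2^jv_j$. Since $v_j\ge L^{-\nu}$, there is a first $j$ with $v_{j+1}\ge2^{-\nu}v_j$. For this $j$ we have $v_j\le2^{-\nu j}v_0$, and hence
$$1\le C2^jv_j^{1/\nu}\le Cv_0^{1/\nu}.$$
This is false if $\delta_0$ is small. $\square$

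## C Proof of Lemma 9

**Proof:** Let $m$ be a large integer, depending on $w$ and $\delta$, and put $\eta_0=m^{-d}$. Consider a set $A$ as in the lemma, and choose $\theta$ with $D(A,U_{w,\theta})\le2\delta_0n$. By Lemma 8, $\sum_{y\text{ bad}}(1+\kappa(y))\le C\eta_0t$.

*Step 1: heights.* By the first paragraph of Appendix B, the vacant edges of a good line are $\{h_i(y)-1,h_i(y)\}$, $i\in\mathbb Z$, where $|h_i(y)-\ell_i(y)|\le aL+2$. Moreover, $\sigma_A=(-1)^i$ on $[h_i,h_{i+1})$. Since the site $h_i(y)$ is unoccupied,
$$h_i(y)\equiv i+1+\textstyle\sum_jy_j\pmod2.\tag{8}$$
By (1), $\sigma_A$ differs between two adjacent good lines in exactly $b$ sites per period. By (8), each of the $b$ heights changes, so each changes by exactly 1.

With $r=\lceil2aL\rceil$, on good lines we have
$$h_i(y)=\lceil\ell_i(y)\rceil-\frac{(-1)^i}2\sum_{x=-r}^{r-1}\sigma_A(\lceil\ell_i(y)\rceil+x,\,y).$$
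We use this formula to define $h_i$ on bad lines. Then $g(i,y)=h_i(y)-\ell_i(y)$ is a function on the group
$$\mathcal G=(\mathbb Z\times\mathbb Z^\nu)\big/\big\langle(b,0),\ (w_j,L_je_j)\text{ for }j\ge2\big\rangle,$$
which has order $t$. Because $\gcd(w_1,\dots,w_d)=1$, the elements $(0,e_j)$ generate $\mathcal G$, with diameter at most $CL$. Gradients will refer to these generators.

By (1), $|\nabla_jg(i,y)|\le C+\kappa(y)+\kappa(y+e_j)$. Hence
$$\sum_Y|\nabla g|\le C(|Y|+\eta_0t)\qquad\text{for all }Y\subset\mathcal G.\tag{9}$$
The stripe with walls $\ell_i+\alpha$ differs from $A$ in at most $\sum_{\mathcal G}(|g-\alpha|+1)+C\eta_0n$ sites. Since $\operatorname{dist}_w(A)\ge\delta/2$, for large $m$ we get
$$\min_\alpha\sum_{\mathcal G}|g-\alpha|\ge c\delta n.\tag{10}$$

*Step 2: slopes.* Let $\bar g(i,y)$ be the average of $g(i,\cdot)$ over $y+\{0,\dots,m-1\}^\nu$. It also satisfies (9), and $\sum|g-\bar g|\le Cmt$. By (2) and (10), $\sum|\nabla\bar g|\ge5\beta t$, where $\beta>0$ depends only on $w$ and $\delta$.

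Let $\Lambda=\prod_{j\ge2}\{0,\dots,L_j-1\}$, so that $\{0,\dots,b-1\}\times\Lambda$ represents $\mathcal G$. Call the block $Q=y+\{0,\dots,m\}^\nu$ *regular* if it lies in $\Lambda$ and all its lines are good. This holds for all but $Ct/m$ corners $y\in\Lambda$.

For a height function $h$ on $Q$, let $v(h)$ be the average of $\nabla h$ over $y+\{0,\dots,m-1\}^\nu$. On a regular block each $h_i$ is a height function. Writing $v_{Q,i}=v(h_i|_Q)$, we have $\nabla\bar g(i,y)=v_{Q,i}-u+O(1/L)$.

By (9), the other corners contribute at most $Ct/m$ to $\sum|\nabla\bar g|$. Averaging over the residue classes of $y$ modulo $m$, we find a class whose family $\mathcal Q$ of regular blocks satisfies
$$m^\nu\sum_{Q\in\mathcal Q}\sum_{i=0}^{b-1}|v_{Q,i}-u|\ge4\beta t.\tag{11}$$
The corresponding sets $y+\{0,\dots,m-1\}^\nu$ are disjoint and cover all but $Ct/m$ points of $\Lambda$. Since $\sum_{\mathcal G}\nabla g=0$, (9) also gives
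$$\Big|m^\nu\sum_{Q\in\mathcal Q}\sum_{i=0}^{b-1}(v_{Q,i}-u)\Big|\le Ct/m.\tag{12}$$

*Step 3: one block.* Let $\xi$ be a supergradient of $s$ at $u$. The function $s(u)+\xi\cdot(v-u)-s(v)$ is convex and non-negative. It vanishes at $u$ and, by strict concavity, is positive on small spheres around $u$. So there is $c_1=c_1(w,\beta)>0$ such that
$$s(v)+\Phi(v)\le s(u)+c_1\beta\quad\text{on }[-1,1]^\nu,\qquad\text{where }\Phi(v)=c_1|v-u|-\xi\cdot(v-u).$$
We claim that for large $m$, summing over the height functions on $\{0,\dots,m\}^\nu$ with $h(0)=0$,
$$\sum_he^{m^\nu\Phi(v(h))}\le e^{m^\nu(s(u)+2c_1\beta)}.\tag{13}$$
Indeed, if $h$ is counted by $N_m(\phi,\epsilon)$, then telescoping gives $v(h)=\int\nabla\phi+O(\epsilon+1/m)$. Also $\int s(\nabla\phi)\le s(\int\nabla\phi)$. By Lemma 7, each $\phi$ therefore has a neighborhood that contributes at most $e^{m^\nu(s(u)+3c_1\beta/2)}$ for large $m$. The 1-Lipschitz functions vanishing at 0 form a compact set, and a finite subcover gives (13).

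*Step 4: counting.* There are at most $m^\nu2^{t/m}$ choices for $\mathcal Q$. Delete from $\Gamma(A)$ the edges with both endpoints on interior lines of blocks of $\mathcal Q$, and call the remainder $\Gamma'$. By (1) and Lemma 8, $|\Gamma'|\le Ct/m$.

Over a regular block, the vacant edges lie within bounded distance of the graphs of the $h_i$. These graphs have diameter at most $Cm$ and are at least $cL$ apart. Deleted edges from different blocks are never linked. Thus a linked chain of deleted edges has diameter at most $Cm$.

It follows that each of the at most $CL^{\nu-1/2}$ contours of $A$ leaves a non-empty subset of $\Gamma'$ that is connected by jumps of length at most $Cm$. The number of choices for $(\mathcal Q,\Gamma')$ is therefore at most
$$m^\nu2^{t/m}\,(dn)^{CL^{\nu-1/2}}(Cm^d)^{Ct/m}\le e^{Ct(\log m)/m}.$$

The set $\Gamma'$ records the vacant edges on the corner line of each block. So $A$ is determined once we also specify the increments of the $b$ height functions on each block. There are at most $t/m^\nu$ such functions. By (11) and (12), they satisfy $m^\nu\sum\Phi(v_{Q,i})\ge4c_1\beta t-Ct/m$. By (13), the number of possibilities is at most
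$$\exp\big((s(u)+2c_1\beta)t-4c_1\beta t+Ct/m\big).$$
For large $m$ this proves the first assertion, with $c_*=c_1\beta$.

*Step 5: the case $w=e_1$.* Now call a line good if it is simple. Every $\kappa(y)$ is odd, so $\sum_{y\text{ bad}}(1+\kappa(y))\le2\eta_0L^\nu$ with no assumption on $\operatorname{dist}_w(A)$. On a good line, $\sigma_A=\chi(\cdot-p(y))$ as in Section 5. By (1), $p$ changes by $\pm1$ between adjacent good lines, so it lifts to a height function on each regular block. Replace $g$ by
$$\psi(y)=\sum_{x=0}^{L_1-1}\sigma_A(x,y)\,\omega^x,\qquad\omega=e^{\pi\sqrt{-1}/L_1}.$$
This function is periodic in $y$, since the other sides are even, and it satisfies (9) by (1).

On good lines $\psi(y)=\zeta\omega^{p(y)}$, where $\zeta=2/(1-\omega)$ has modulus of order $L$. Given $\alpha$, choose an integer $p_0$ with $\zeta\omega^{p_0}$ nearest to $\alpha$. Then $\|p(y)-p_0\|\le C|\psi(y)-\alpha|$ on good lines, so $\psi$ satisfies (10).

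At the corner of a regular block, Taylor expansion gives $|\nabla\bar\psi|\le C|v(p)|+Cm/L$. Step 2 therefore yields (11), with $u=0$ and a smaller $\beta$ that is still independent of $m$. Since $s$ is even we may take $\xi=0$, so (12) is not needed. Steps 3 and 4 are unchanged. $\square$

## D Proof of Lemma 10

**Proof:** Take $\theta=0$, a small $\alpha>0$, and $m=\lfloor(1-\alpha)L\rfloor$. For $0\le i<b$, choose a height function $h_i$ on $\{0,\dots,m\}^\nu$ that satisfies (8) and $|h_i-\ell_i|\le\alpha^2L$. By Lemma 7 with linear $\phi$, there are at least $\exp(bm^\nu(s(u)-o(1)))\ge e^{(s(u)-\epsilon)t}$ choices.

Extend these functions by the rules
$$h_{i+b}(y)=h_i(y)+L_1,\qquad h_{i+w_j}(y+L_je_j)=h_i(y).\tag{14}$$
The $\ell_i$ obey the same rules, and (8) is preserved because $w$ is admissible. Each $h_i$ is now defined on a periodic array of cubes at mutual distance at least $\alpha L$. Since $\max_j|u_j|<1$, it is 1-Lipschitz there if $\alpha$ is small.

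Extend it to $\mathbb Z^\nu$ by $h_i(y)=\min_{y'}(h_i(y')+|y-y'|)$, the minimum being over the array. The extension is 1-Lipschitz and satisfies (8), so it is a height function. It also satisfies (14) and $|h_i-\ell_i|\le C\alpha L$. In particular, consecutive $h_i$ are far apart. Put
$$B=\{(x,y):\ h_i(y)<x<h_{i+1}(y)\text{ and }x-h_i(y)\text{ is odd, for some }i\}.$$
By (14), this defines a subset of $V$.

The occupied sites with index $i$ on a line are $h_i+1,h_i+3,\dots,h_{i+1}-2$. On adjacent lines, occupied sites with the same index have opposite parities. Those with different indices cannot have the same $x$, since $h_i(y)-2<h_i(y')+1$. Hence $B$ is independent.

Each line has exactly the $b$ vacant edges $\{h_i-1,h_i\}$, so $\operatorname{def}(B)=t$. Every other vacant edge joins two adjacent lines and is linked to the $i$th vacant edge of both, for some $i$. Each contour therefore meets every line, and $B$ is clean.

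Finally, $\sigma_B=(-1)^i$ on $[h_i,h_{i+1})$, so $\operatorname{dist}_w(B)\le C\alpha\le\epsilon$. Different choices of the $h_i$ give different sets $B$. $\square$
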